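# Non-trivial consensus with a single informed agent on noisy signed matrix-weighted networks: integrable gains and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing protocols for non-trivial consensus on noisy signed matrix-weighted networks use a gain with divergent integral, and they inform every agent that has an antagonistic in-neighbor. For fixed definite weights, we show that the first choice forces the second. With integrable gains, one informed agent can suffice. We assume bounded deterministic gains, known weights, and an external signal generated by feedback.

Consider a fixed topology with definite weights in which every agent is reachable from the informed set. Call an uninformed agent antagonized if it has a negative in-edge. Let $h\ge1$ be the largest number of antagonized agents that a path must contain in order to reach an agent. If the other uninformed agents are coupled symmetrically, acyclically or by scalar weights, the optimal mean square rate over all individual gains and causal signals is exactly $t^{-1/h}$.

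For a common gain, under controllability and a noise nondegeneracy condition, we characterize all gains that permit mean square or almost sure consensus. The optimal rate is $t^{-1/k}$, where $k+1$ is the controllability index. For time-varying topologies, bounded weights and reachability along persistently definite edges suffice, with gains chosen from the topology.

## 1. Introduction

Consensus under measurement noises is usually obtained with a decaying gain $c(t)$. The condition $\int_0^\infty c=\infty$ keeps the agents responsive, while the decay of $c$ suppresses the noises [3, 4]. Convergence rates have been studied for individual gains [5] and for switching topologies [6].

Antagonistic interactions typically lead to polarization or to the zero state [7]. Matrix weights add coupling between coordinates [8]. Non-trivial consensus asks all agents of such a network to approach a prescribed $\theta\ne0$. It was achieved without noises in [2]. Niu and Wu [1] treated additive and multiplicative noises, using $\int c=\infty$ and an in-degree dominance condition. For time-varying topologies they also assume that the grounded Laplacian has positive definite symmetric part.

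These protocols send the external signal to every agent with a negative in-edge, which may be the whole network. This leaves open whether a few informed agents can bring the others to agreement, and how fast. Noise-free controllability results [9, 10] do not decide this, because the target is not an equilibrium and the noises act on agents that receive no input. The latter feature also separates the problem from stochastic bridges [11], where input and noise share a channel.

The contributions are as follows.

1. On a fixed topology, an uninformed agent that is not in equilibrium at the target must have an integrable gain (Lemma 1).
2. For a common gain, we give necessary and sufficient gain conditions and the optimal rate (Theorem 1). The hypotheses hold for almost all weights when one informed agent reaches all others along definite paths and some uninformed agent is antagonized.
3. For controllable and observable networks, a noisy reading of the informed agents suffices. The resulting rate is optimal for additive noises and a Gaussian initial state (Theorem 2).
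4. For individual gains and definite weights, the optimal exponent depends only on the signed graph and the informed set. We prove this for a class containing all undirected, acyclic and scalar-weighted networks in which every agent is reachable (Theorem 3).
5. For known bounded time-varying topologies, persistent definite paths suffice, with no dominance or stability condition (Theorem 4).

The uninformed agents use the same local measurements as in [1]. The cost is that the external signal is a feedback. In Theorems 1, 3 and 4 it uses exact samples of the whole state.

Section 2 fixes the model, and Section 3 gives definitions and basic lemmas. Section 4 proves the main results. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. For a semidefinite symmetric matrix $Q$, let $\operatorname{sgn}(Q)\in\{0,\pm1\}$ be its sign and $|Q|=\operatorname{sgn}(Q)Q$. The matrix $E_i\in\mathbb R^{Nd\times d}$ is the $i$th block column of the identity. The letter $K$ denotes positive constants that may change between occurrences and do not depend on $t$ or $n$.

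Besides the Doob and Burkholder–Davis–Gundy inequalities, we use three standard facts [15, 16].

- **(F1)** A real continuous local martingale $M$ with $M(0)=0$ is a Brownian motion evaluated at $\langle M\rangle$. If $\langle M\rangle\le b$, then $\mathbb P(\sup|M|\ge a)\le2e^{-a^2/(2b)}$.
- **(F2)** If only finitely many events $\mathcal A_n$ occur a.s., then $\mathbb P(\mathcal A_n\mid\mathcal F_n)\to0$ a.s., for any filtration $(\mathcal F_n)$.
- **(F3)** If in addition $\mathcal A_n\in\mathcal F_{n+1}$, then $\sum_n\mathbb P(\mathcal A_n\mid\mathcal F_n)<\infty$ a.s.

### 2.2. Graph Theory

The agents are $1,\dots,N$. For $i\ne j$, the weight $A_{ij}(t)\in\mathbb R^{d\times d}$ is symmetric and positive or negative semidefinite. There is an edge $j\to i$ when $A_{ij}\neq0$, and it is *definite* when $|A_{ij}|\succ0$. The Laplacian has blocks $L_{ij}=-A_{ij}$ and $L_{ii}=\sum_{j\neq i}|A_{ij}|$. Its $i$th block row is $L_i$.

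### 2.3. Model Description

Fix a nonempty set $\mathcal I$ of *informed* agents. The others are *naive*. The dynamics are

$$
dx_i=c_i(t)\Big\{\sum_{j}|A_{ij}|\big[(\operatorname{sgn}(A_{ij})x_j-x_i)dt+\sigma_{ji}\mathbf 1_d\,dw_{1ji}+f_{ji}(x_j-x_i)dw_{2ji}\big]+u_i\,dt\Big\},\tag{1}
$$

where $u_i=0$ for naive agents, $\sigma_{ji}>0$, and the $w_{lji}$ are independent scalar Brownian motions for a filtration $(\mathcal F_t)$. With a common gain and $\mathcal I=\{1\}$, this is the model of [1] with unit coupling to the external signal $x_0=x_1+u_1$.

Let $C(t)=\operatorname{diag}(c_i(t)I_d)$ and $B=[E_i]_{i\in\mathcal I}$. Then (1) reads

$$
dx=C(t)\{(-Lx+Bu)dt+G\,dw\}.\tag{2}
$$

The additive columns of $G=G(t,x)$ are $g_{ji}=\sigma_{ji}E_i|A_{ij}|\mathbf 1_d$. The *noise-free system* is (2) with $G=0$.

## 3. Problem formulation

The following assumption holds throughout.

**Assumption 1.** The gains are deterministic, measurable, nonnegative and bounded. The weights are deterministic, measurable and bounded. Each $f_{ji}$ is locally Lipschitz, and $\|f_{ji}(z)\|\le\bar\sigma\|z\|$.

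In particular, $\|G\|\le K(1+\|x\|)$. A *protocol* consists of gains together with a progressively measurable input for each initial state. We require a continuous solution with locally bounded second moments. Fix $\theta\ne0$ and put

$$
\Theta=\mathbf 1_N\otimes\theta,\qquad \varepsilon=x-\Theta,\qquad \bar\varepsilon(t)=\sup_{s\ge t}\|\varepsilon(s)\|_2,
$$

$$
r_i(t)=\int_t^\infty c_i,\qquad v_i(t)=\int_t^\infty c_i^2 .
$$

**Definition 1.** A protocol achieves *mean square* non-trivial consensus if $\mathbb E\|\varepsilon(t)\|^2\to0$ for every initial state. It achieves *almost sure* non-trivial consensus if $\varepsilon(t)\to0$ a.s. for every initial state. Below, "consensus" always means non-trivial consensus.

**Definition 2.** A class of protocols has *optimal rate* $t^{-a}$ if both of the following hold.

- Some member achieves both kinds of consensus with $\mathbb E\|\varepsilon(t)\|^2=O(t^{-a})$.
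- There is $\kappa>0$ such that every member achieving mean square consensus has $\limsup_{t\to\infty}t^a\,\mathbb E\|\varepsilon(t)\|^2\ge\kappa$ from every initial state.

The topology is fixed until Section 4.2. A naive agent $i$ is *antagonized* if

$$
L_i\Theta=2\sum_{j:\,\operatorname{sgn}(A_{ij})=-1}|A_{ij}|\theta\ne0 .
$$

Let $\mathcal U$ be the set of antagonized agents, and $\mathcal W$ the set of the other naive agents.

**Lemma 1.** Either kind of consensus implies $r_i(0)<\infty$ for every $i\in\mathcal U$. Mean square consensus also implies $r_i(t)\le4\bar\varepsilon(t)/\|L_i\Theta\|$ for large $t$.

*Proof:* Put $b=L_i\Theta$. For a continuous martingale $M$,

$$
b^\top\varepsilon_i(s)-b^\top\varepsilon_i(t)=-\int_t^sc_i\big(\|b\|^2+b^\top L_i\varepsilon\big)+M(s)-M(t).
$$

In the mean square case, taking expectations gives $\frac12\|b\|^2\int_t^sc_i\le2\|b\|\bar\varepsilon(t)$ for large $t$. In the almost sure case, $\int c_i=\infty$ would force $M(s)\to+\infty$, contrary to (F1). ∎

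Thus, under the gain conditions of [1], no choice of signal allows an antagonized agent to remain uninformed.

The next lemma supplies the upper bounds. Let $t_n\uparrow\infty$ and $J_n=[t_n,t_{n+1}]$. Let the invertible matrices $D_n$ satisfy

$$
\|D_n^{-1}\|+\|D_{n+1}D_n^{-1}\|+\int_{J_n}\|D_nCLD_n^{-1}\|\,dt\le K.\tag{3}
$$

Suppose that for each $n$ and $\xi$ there is a bounded input on $J_n$, linear in $\xi$, whose noise-free solution $\psi$ with $\psi(t_n)=\xi$ satisfies

$$
\sup_{J_n}\|D_n\psi\|\le K\|D_n\xi\|,\qquad \|D_{n+1}\psi(t_{n+1})\|\le\tfrac14\|D_n\xi\|.\tag{4}
$$

Let $x^*$ be a bounded noise-free solution with input $u^*$, and put $e=x-x^*$. On $J_n$, apply $u^*$ plus the input corresponding to $\xi=e(t_n)$. Before the first stage, use $u=0$.

**Lemma 2.** Put $q_n=\int_{J_n}\|D_nC\|^2dt$.

1. If $q_n\to0$, then $\|e(t)\|_2\to0$. If $q_n=O(4^{-n})$, then $\sup_{J_n}\|e\|_2=O(2^{-n})$.
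2. If $\sum_ne^{-a/q_n}<\infty$ for every $a>0$, then $e(t)\to0$ a.s.

*Proof:* Let $\Phi$ be the transition matrix of $-D_nCLD_n^{-1}$ started at $t_n$. By (3), $\Phi$ and $\Phi^{-1}$ are uniformly bounded on $J_n$. Variation of constants gives

$$
D_ne=D_n\psi+\Phi M_n,\qquad M_n(t)=\int_{t_n}^t\Phi^{-1}D_nCG\,dw .
$$

With $Z_n=\|D_ne(t_n)\|$ and $X_n=\sup_{J_n}\|M_n\|$, there is $K_0\ge1$ such that

$$
\|e(t)\|\le K_0\big(Z_n+\|M_n(t)\|\big)\ \text{ on }J_n,\qquad Z_{n+1}\le\tfrac14Z_n+K_0X_n.\tag{5}
$$

These variables are square integrable because $G$ has linear growth. Doob's inequality gives

$$
\|X_n\|_2\le K\sqrt{q_n}\,(1+\|Z_n\|_2+\|X_n\|_2).
$$

If $q_n\to0$, then $\|Z_{n+1}\|_2\le\frac13\|Z_n\|_2+K\sqrt{q_n}$ for large $n$. This proves part 1.

For part 2, fix $\delta\in(0,1]$ and stop $M_n$ when $K_0\|M_n\|$ reaches $\delta/2$. On $\{Z_n\le\delta\}$, each stopped coordinate has quadratic variation at most $Kq_n$. By (F1),

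$$
\mathbb P(Z_n\le\delta,\ K_0X_n>\delta/2)\le Ke^{-\delta^2/(Kq_n)}.
$$

Only finitely many of these events occur. Part 1 and Fatou's lemma give $\liminf Z_n=0$ a.s. By (5), eventually $Z_n\le\delta$ and $K_0X_n\le\delta/2$. Since $\delta$ is arbitrary, $e\to0$ a.s. ∎

**Lemma 3.** Let $\nu\ge1$. Suppose that $0<r_i\le K\bar\varepsilon$ and $v_i\le Kr_i^2\bar\varepsilon^{2\nu}$ for large $t$. Then $\limsup t^{1/\nu}\mathbb E\|\varepsilon(t)\|^2\ge\kappa$, where $\kappa>0$ depends only on $K$ and $\nu$.

*Proof:* Suppose $\bar\varepsilon^{2\nu}\le\delta/t$ eventually. By Cauchy–Schwarz,

$$
r_i(t)-r_i(2t)\le\sqrt{t\,v_i(t)}\le\sqrt{K\delta}\,r_i(t).
$$

If $1-\sqrt{K\delta}>2^{-1/(2\nu)}$, iterating this inequality contradicts $r_i(t)=O(t^{-1/(2\nu)})$. ∎

## 4. Main results

### 4.1. Fixed topology

#### 4.1.1. A common gain

Let $c_i=c$ for all $i$, and write $r,v$ for $r_i,v_i$. Put $\mathcal R_0=\{0\}$ and $\mathcal R_j=\operatorname{Im}[B,LB,\dots,L^{j-1}B]$. If $(L,B)$ is controllable, let $k$ be the least integer with $\mathcal R_{k+1}=\mathbb R^{Nd}$.

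**Assumption 2.** The set $\mathcal U$ is nonempty, $(L,B)$ is controllable, and some $g_{ji}$ lies outside $\mathcal R_k$.

In particular, $k\geq1$. When $0<r(0)<\infty$, define, for large $n$,

$$
t_n=\min\{t:r(t)=2^{-n}\},\qquad q_n=4^{kn}\int_{t_n}^{t_{n+1}}c^2 .\tag{6}
$$

**Theorem 1.** Suppose Assumption 2 holds.

1. Some input achieves mean square consensus with gain $c$ if and only if $0<\int_0^\infty c<\infty$ and $q_n\to0$.
2. Some input achieves almost sure consensus with gain $c$ if and only if $0<\int_0^\infty c<\infty$ and $\sum_ne^{-a/q_n}<\infty$ for every $a>0$.
3. Protocols with a common gain have optimal rate $t^{-1/k}$. It is attained with $c(t)=(1+t)^{-1-1/(2k)}$.

For $c(t)=(1+t)^{-\gamma}$, either kind of consensus is achievable exactly when $\gamma>1$ and $2(k-1)(\gamma-1)<1$.

We need the classical scaling of fast controls (cf. Seidman [12]). Let $\Pi_j$ be the orthogonal projection onto $\mathcal R_{j+1}\cap\mathcal R_j^\perp$, and put $D(\rho)=\sum_{j=0}^k\rho^{-j}\Pi_j$.

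**Lemma 4.** Let $(L,B)$ be any controllable pair. Uniformly in $0<\rho\le1$, the matrix $L^\rho=\rho D(\rho)LD(\rho)^{-1}$ is bounded. Moreover, an input linear in $\xi$ steers $\psi'=-L\psi+Bu$ from $\xi$ to $0$ in time $\rho/2$, with

$$
\|D(\rho)\psi\|+\rho\|u\|\le K\|D(\rho)\xi\|.
$$

*Proof:* The function $z(s)=D(\rho)\psi(\rho s)$ solves $z'=-L^\rho z+B(\rho u)$. Since $L\mathcal R_j\subseteq\mathcal R_{j+1}$,

$$
L^\rho=\sum_{i\le j+1}\rho^{1+j-i}\Pi_iL\Pi_j .
$$

This extends continuously to $\rho=0$, where it maps $\operatorname{Im}\Pi_j$ onto $\operatorname{Im}\Pi_{j+1}$. So $(L^\rho,B)$ is controllable for all $\rho\in[0,1]$. By compactness, its Gramians on $[0,1/2]$ have uniformly bounded inverses. The minimum energy input has the stated bounds. ∎

*Proof of Theorem 1:*

**Sufficiency.** By Cauchy–Schwarz,

$$
q_n\ge\frac{4^{(k-1)n}}{4(t_{n+1}-t_n)}.\tag{7}
$$

Hence $q_n\to0$ implies $t_n\to\infty$. Take $D_n=D(2^{-n})$, $u^*=0$ and $x^*(t)=e^{r(t)L}\Theta$. Lemma 4, in the time variable $\int c$, gives (3) and (4). Since $\|x^*-\Theta\|=O(r)$, Lemma 2 proves sufficiency in parts 1 and 2.

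For $c=(1+t)^{-\gamma}$ with $\gamma>1$, we have $t_n\asymp2^{n/(\gamma-1)}$ and $q_n\asymp4^{(k-1)n}/t_n$. This gives the stated range of $\gamma$. For $\gamma=1+1/(2k)$ it gives $q_n\asymp4^{-n}\asymp t_n^{-1/k}$, which proves the upper bound in part 3.

**An identity free of the input.** Assume either kind of consensus. Lemma 1 gives $r(0)<\infty$, and $r(0)>0$ because the initial state is arbitrary. Let $j\ge1$ and $p\perp\mathcal R_j$, and put $P(r)=\sum_{l<j}(-rL)^l/l!$. Then $p^\top P(r)B=0$, so

$$
d\big(p^\top P(r)x\big)=\frac{c\,r^{j-1}}{(j-1)!}\,p^\top(-L)^jx\,dt+dM,\qquad dM=c\,p^\top P(r)G\,dw .
$$

Integrating over $[t,\infty)$ and substituting $x=\Theta+\varepsilon$ in the drift gives

$$
M(\infty)-M(t)=Y_t+R_t,\qquad |R_t|\le K\int_t^\infty c\,r^{j-1}\|\varepsilon\|,\tag{8}
$$

where $Y_t$ is a deterministic number minus $p^\top P(r(t))x(t)$. In the mean square case, the martingale increment is orthogonal to $Y_t$. Therefore

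$$
\|M(\infty)-M(t)\|_2^2+\|Y_t\|_2^2=\|R_t\|_2^2\le Kr(t)^{2j}\bar\varepsilon(t)^2.\tag{9}
$$

For the rest of this proof take $j=k$, and choose $p$ not orthogonal to some additive column of $G$. Then $d\langle M\rangle\ge K^{-1}c^2dt$ once $r$ is small.

**Necessity in part 2.** Define $\widetilde M$ by omitting the multiplicative noises from $M$ whenever $\|\varepsilon\|>1$. Almost surely, $M$ and $\widetilde M$ have the same increments after some $t_n$. Once $r$ is small,

$$
K^{-1}c^2dt\le d\langle\widetilde M\rangle\le Kc^2dt .
$$

Let $\Delta$ be an increment of $\widetilde M$ in this range, from a stopping time to a later deterministic time, possibly $\infty$. Conditionally on the past, $\mathbb E\Delta=0$ and $\mathbb E\Delta^4\le K(\mathbb E\Delta^2)^2$. Hölder's inequality gives $\mathbb E|\Delta|\ge\|\Delta\|_2/\sqrt K$, while

$$
\tfrac12\mathbb E|\Delta|=\mathbb E\Delta^\pm\le\|\Delta\|_2\,\mathbb P(\pm\Delta\ge0)^{1/2}.
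$$

Thus each of the events $\Delta\ge0$ and $\Delta\le0$ has conditional probability at least a constant $\pi_0>0$.

Put $\Delta_n=\widetilde M(\infty)-\widetilde M(t_n)$ and fix $\delta>0$. By (8), the events $\{|\Delta_n-Y_{t_n}|>\delta2^{-kn}\}$ occur finitely often. On $\{|Y_{t_n}|>\delta2^{-kn}\}$, their probability given $\mathcal F_{t_n}$ is at least $\pi_0$. By (F2), $Y_{t_n}=o(2^{-kn})$ a.s., and hence $\Delta_n=o(2^{-kn})$ a.s.

The quadratic variation of $\widetilde M$ on $J_n$ is at least $4^{-kn}q_n/K$. By (F1) and the Gaussian tail lower bound, $\widetilde M-\widetilde M(t_n)$ reaches $\delta2^{-kn}$ within $J_n$ with conditional probability at least $K^{-1}e^{-K\delta^2/q_n}$. The remaining increment on $J_n$ is then nonnegative with probability at least $\pi_0$. So

$$
\mathbb P\big(\Delta_n-\Delta_{n+1}\ge\delta2^{-kn}\mid\mathcal F_{t_n}\big)\ge\pi_0K^{-1}e^{-K\delta^2/q_n}.
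$$

These events occur finitely often, so (F3) gives the required summability.

**Necessity in part 1 and the lower bound.** If $r(T)=0$ for a finite $T$, mean square consensus gives $x(t)=\Theta$ a.s. for $t\ge T$. Part 2 then gives $q_n\to0$, contradicting (7). Hence $r>0$ and $t_n\to\infty$.

Now (9) gives $v\le Kr^{2k}\bar\varepsilon^2$ for large $t$, so $q_n\to0$. With Lemma 1 it also gives $v\le Kr^2\bar\varepsilon^{2k}$, where $K$ does not depend on the protocol. Lemma 3 completes the proof. ∎

**Remark 1.** Assumption 2 is generic, by the usual structural controllability argument [17]. Let $\mathcal I=\{1\}$ be the root of a spanning tree of definite edges, and let some naive agent have a negative in-edge. Fix the signs and ranks, and write $|A_{ij}|=H_{ij}H_{ij}^\top$. Then Assumption 2 holds with $k=N-1$ for almost every $(H_{ij})$.

Indeed, $\mathcal U\neq\emptyset$ almost everywhere. The other conditions say that certain polynomial minors do not vanish, so one witness suffices. Set the weights outside the tree to zero, and give the tree edges moduli $a_iI_d$ with distinct $a_i>0$. Then $L=\ell\otimes I_d$, where $\ell$ has distinct eigenvalues. Each left eigenvector of $\ell$ is supported on a path from the root and is nonzero along that path. This gives controllability with $k=N-1$. Moreover, $\mathcal R_{N-1}$ is a hyperplane tensored with $\mathbb R^d$, so it misses $E_i\mathbf 1_d$ for some $i\ne1$.

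#### 4.1.2. Noisy observation of the informed agents

Keep a common gain, but suppose that the designer sees only

$$
dy=B^\top x\,dt+dw_0,
$$

where $w_0$ is an independent standard Brownian motion. Define $\mathcal R_l'$ like $\mathcal R_l$, with $L^\top$ in place of $L$, and put

$$
k'=1+\max\{j+l:\ \mathcal R_j^\perp\text{ is not orthogonal to }(\mathcal R'_l)^\perp\}.
$$

When both pairs are controllable, $k'$ is finite and $k'\ge k+1$. For undirected networks, $k'=2k+1$.

When all $f_{ji}=0$, let $y^0$ be the output under zero input. As usual in separation theory, a feedback is *well posed* if its input is adapted to $y^0$.

**Theorem 2.** Suppose that $\mathcal U\ne\emptyset$ and that $(L,B)$ and $(L^\top,B)$ are controllable.

1. With $c(t)=(1+t)^{-1-1/(2k')}$, a feedback of $y$ gives $\varepsilon\to0$ a.s. and $\mathbb E\|\varepsilon\|^2=O(t^{-1/k'})$. This holds for every square integrable initial state independent of the noises.
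2. Let all $f_{ji}=0$, and let $x(0)$ be standard Gaussian and independent of the noises. There is $\kappa>0$ such that $\limsup t^{1/k'}\mathbb E\|\varepsilon\|^2\ge\kappa$ for every common gain and well posed feedback.

*Proof:* For part 1, use $t_n$, $D_n$ and $x^*$ from Theorem 1. Put $\rho=2^{-n}$, and let $p\in\operatorname{Im}\Pi_j$ be a unit vector. The definition of $k'$ gives $p\in\mathcal R'_{k'-j}$. Lemma 4 for $(L^\top,B)$ provides $\varphi$ and $\mu$ with

$$
\varphi'=-L^\top\varphi+B\mu,\quad\varphi(0)=p,\quad\varphi(\rho/2)=0,\quad\|\varphi\|+\|\mu\|\le K\rho^{j-k'}.
$$

Evaluate them at $r(t)-\rho/2$ and integrate $d(\varphi^\top e)$ over $J_n$:

$$
p^\top e(t_{n+1})=\int_{J_n}c\big[\varphi^\top Bu\,dt-\mu^\top(dy-B^\top x^*dt)\big]+\int_{J_n}c\big[\mu^\top dw_0+\varphi^\top G\,dw\big].
$$

The designer knows the first integral. Letting $p$ range over orthonormal bases of the spaces $\operatorname{Im}\Pi_j$ gives an estimate of $e(t_{n+1})$. Call its error $\tilde e_{n+1}$. Then $D_{n+1}\tilde e_{n+1}$ is a stochastic integral over $J_n$ with integrand bounded by $K2^{k'n}c(1+\|e\|)$.

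Apply the steering input of Lemma 4 to the estimate, starting with estimate $0$. On $J_n$,

$$
D_ne=D_n\psi+\Phi(D_n\tilde e_n+M_n),\qquad \psi(t_{n+1})=0 .
$$

Append the estimation martingale to $M_n$, and redefine $Z_n=\|D_ne(t_n)\|+K_1\|D_n\tilde e_n\|$ with $K_1$ large. Then (5) holds again. The proof of Lemma 2 applies with $q_n=4^{k'n}\int_{J_n}c^2\asymp4^{-n}$ and $t_n\asymp4^{k'n}$.

For part 2, we may assume $\bar\varepsilon\to0$. The proofs of Lemma 1 and (9) remain valid for this random initial state. Choose $j+l=k'-1$, $p\perp\mathcal R_j$ and $\xi\perp\mathcal R_l'$ with $p^\top\xi\ne0$. The Gaussian variable

$$
\zeta=x(0)^\top e^{r(0)L}\xi-\int_0^t\big(B^\top e^{r(s)L}\xi\big)^\top dw_0(s)
$$

is uncorrelated with $y^0(s)$ for $s\le t$. It is therefore independent of the input up to time $t$, and $\mathbb E[\zeta x(t)]=e^{r(t)L}\xi$.

Hence $|\mathbb E[\zeta Y_t]|\to|p^\top\xi|$, where we take $Y_t=p^\top\varepsilon(t)$ if $j=0$. Also $\|B^\top e^{rL}\xi\|\le Kr^l$ for $r\le1$. Cauchy–Schwarz and (9) give, for large $t$,

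$$
1\le Kr(t)^{2j}\bar\varepsilon(t)^2\Big(K_c+\int_0^tr^{2l}\Big),
$$

where only $K_c$ depends on the gain. If $\bar\varepsilon^2\le\delta t^{-1/k'}$ eventually, Lemma 1 bounds the right side by $K\delta^{k'}+o(1)$. Thus $\delta$ is bounded below. ∎

#### 4.1.3. Individual gains

We return to state feedback and let the gains differ.

**Assumption 3.** Every edge entering a naive agent is definite, every agent is reachable from $\mathcal I$, and $\mathcal U\ne\emptyset$.

Under this assumption, $\mathcal U$ consists of the naive agents with a negative in-edge. Let $h_i$ be the least number of antagonized agents on a path from $\mathcal I$ to $i$, counting $i$ itself if $i\in\mathcal U$. The *antagonistic depth* is $h=\max_ih_i\ge1$.

**Assumption 4.** At least one of the following holds.

- (a) $A_{ij}=A_{ji}$ for all $i,j\in\mathcal W$.
- (b) No directed cycle lies within $\mathcal W$.
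- (c) All weights entering agents of $\mathcal W$ are multiples of $I_d$.

**Theorem 3.** Under Assumption 3, some protocol achieves both kinds of consensus with $\mathbb E\|\varepsilon\|^2=O(t^{-1/(h+1)})$. Under Assumptions 3 and 4, the class of all protocols has optimal rate $t^{-1/h}$.

Assumption 4 prevents the agents of $\mathcal W$ from amplifying a signal without bound. Case (a) of the next lemma is a continuous-time relative of Meshulam's boundedness theorem for iterated affine projections [13].

**Lemma 5.** Suppose Assumptions 3 and 4 hold. Let $\emptyset\ne W\subseteq\mathcal W$, and let $Q=L_{WW}$. If

$$
\dot m_i=-c_i\big((Qm)_i-b_i\big)\quad(i\in W)
$$

and $m$ starts at zero, then $\sup\|m\|\le K\sup\|b\|$, with $K$ independent of the gains. In particular, $-Q$ is Hurwitz.

*Proof:* Normalize so that $\|b\|\le1$. In case (b), $L_{ii}\succ0$ bounds $\sup\|m_i\|$ by $K(1+\max_j\sup\|m_j\|)$, where $j$ runs over the in-neighbors of $i$ in $W$. Induct along a topological order.

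In case (c), $Q=Q_0\otimes I_d$, and reachability makes $Q_0$ a nonsingular M-matrix. The set $\{\|m_i\|\le(Q_0^{-1}\mathbf 1)_i\text{ for all }i\}$ is invariant.

In case (a), reachability gives $Q\succ0$. Put $z=Qm$. For $\Lambda\subseteq W$, let

$$
V_\Lambda=m^\top Qm-z_\Lambda^\top Q_{\Lambda\Lambda}^{-1}z_\Lambda .
$$

This is the minimum of $m^\top Qm$ over the blocks in $\Lambda$. Its gradient in block $i$ is $2\tilde z_i$, where $\tilde z_i=z_i-Q_{i\Lambda}Q_{\Lambda\Lambda}^{-1}z_\Lambda$ vanishes for $i\in\Lambda$.

Take $0=a_0<a_1<\cdots$ and put $V=\max_\Lambda(V_\Lambda+a_{|\Lambda|})$. Let $\Lambda$ attain the maximum, and let $i\notin\Lambda$. Comparison with $\emptyset$ and with $\Lambda\cup\{i\}$ gives

$$
\|z_\Lambda\|^2\le Ka_{|\Lambda|},\qquad a_{|\Lambda|+1}-a_{|\Lambda|}\le V_\Lambda-V_{\Lambda\cup\{i\}}\le K\|\tilde z_i\|^2,
$$

where $K$ depends only on $Q$. If the $a_l$ increase fast enough, then $\|z_i-b_i-\tilde z_i\|\le\|\tilde z_i\|$. Hence, almost everywhere,

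$$
\dot V=-2\sum_{i\notin\Lambda}c_i\,\tilde z_i^\top(z_i-b_i)\le0 .
$$

It follows that $m^\top Qm\le V\le a_{|W|}$.

In all three cases, taking $c_i\equiv1$ shows that every bounded forcing has a bounded response. So $-Q$ is Hurwitz. ∎

A *pulse of size $\alpha$ on $i$* is an interval on which only $c_i$ is nonzero, with integral $\alpha$. Under a constant input, it maps the noise-free state by

$$
\psi\mapsto\psi+\alpha E_iF_i(u_i-L_i\psi),\qquad F_i=\int_0^1e^{-s\alpha L_{ii}}ds.\tag{10}
$$

The linear part $T_i=e^{-\alpha E_iL_i}$ is invertible. The matrices $F_i$ and $F_i^{-1}$ are bounded for $\alpha\le1$.

*Proof of Theorem 3:*

**Scaling.** Put $\nu=h$ if Assumption 4 holds, and $\nu=h+1$ otherwise. Let $S=\{i\in\mathcal W:h_i=\nu\}$, which is empty in the second case. Let $\chi_i$ be the indicator of $i\in\mathcal U$. Set $\beta_i=h_i$ for $i\notin S$, and $\beta_i=\nu-1$ for $i\in S$.

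Every edge $j\to i$ satisfies $h_i\le h_j+\chi_i$. It follows that

$$
\beta_i-\chi_i\le\nu-1\ \text{ for all }i,\qquad\beta_i\le\beta_j+\chi_i\ \text{ for all edges }j\to i.\tag{11}
$$

Take $t_n=4^{\nu n}$ and $D_n=\operatorname{diag}(2^{n\beta_i}I_d)$.

**Gains.** For each $i\notin S$, choose a path from $\mathcal I$ to $i$ that lexicographically minimizes the pair (number of antagonized agents, length). Call this pair the label of $i$. Labels increase strictly along the path. The path avoids $S$, only its first vertex is informed, and no edge skips forward along it.

List the agents outside $S$ by nonincreasing label. For each listed agent, pulse the vertices $p_0,\dots,p_m$ of its path in order, using size $\eta2^{-n\chi_{p_l}}$ on $p_l$. The constant $\eta\in(0,1]$ is chosen below.

If $S\ne\emptyset$, finish with one slot in which only the agents of $S$ are active, with a common gain of integral $a$. By Lemma 5, we can choose $a$ so that $\|e^{-aL_{SS}}\|\le2^{-\nu-1}$.

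Place these slots in $J_n$ with equal lengths and constant gains. Then $c_i\le K2^{-n\chi_i}/t_n$ on $J_n$. By (11), condition (3) holds and

$$
q_n\le K4^{(\nu-1)n}/t_n=K4^{-n}.
$$

**Steering.** Apply a constant input during the first pulse of the path to $i$. Since no edge skips forward, (10) shows that its coefficient in $(D_n\psi)_i$ at the end of the path is

$$
\eta^{m+1}F_{p_m}A_{p_mp_{m-1}}\cdots F_{p_1}A_{p_1p_0}F_{p_0}.
$$

The powers of $2^n$ cancel because the path contains $h_i$ antagonized agents. This matrix has a uniformly bounded inverse. By induction along the list, an input of size at most $K\|D_n\xi\|$ sets $\psi_i$ to zero. The ordering of labels ensures that $i$ is not pulsed again in this stage.

Before the last slot, $\psi$ therefore vanishes outside $S$ and equals $\xi$ on $S$. The last slot multiplies $\xi_S$ by $e^{-aL_{SS}}$. This proves (4).

**Reference solution.** We construct $x^*=\Theta+z$ with

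$$
\|z\|_*=\sup_n2^n\sup_{J_n}\|z\|<\infty .
$$

Set $z_i=0$ on $\mathcal I$, using $u^*=B^\top Lx^*$. Let $R$ be the set of naive agents outside $S$. Given $z_R$, solve $\dot z_i=-c_iL_iz$ for $i\in S$, starting from zero at $t_0$. Each stage contracts the homogeneous part by a factor at most $1/4$. Hence $\|z_S\|_*\le K\|z_R\|_*$, with $K$ independent of $\eta$.

It remains to solve

$$
z_i(t)=\int_t^\infty c_i\,L_i(\Theta+z)\,ds\qquad(i\in R).
$$

The constant term has finite norm, because $L_i\Theta=0$ unless $\chi_i=1$. The linear part has norm at most $K\eta$. For small $\eta$, the contraction principle gives a solution.

Lemma 2 now gives almost sure consensus and $\mathbb E\|\varepsilon\|^2=O(4^{-n})=O(t^{-1/\nu})$ on $J_n$.

**Lower bound.** Suppose Assumption 4 holds, and take any protocol achieving mean square consensus. Choose $i\in\mathcal U$ with $h_i=h$. Let $w$ be the additive noise on an edge entering $i$, and let $g\in\mathbb R^d\setminus\{0\}$ be its coefficient.

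Since the initial state is arbitrary, $r_i(0)>0$. Fix $t$ with $r_i(t)>0$ and write $v=v_i(t)$, which is finite by Lemma 1. For $s\ge t$, put

$$
\zeta=v^{-1/2}\int_t^\infty c_i\,dw,\qquad m(s)=\mathbb E[\zeta\,\varepsilon(s)].
$$

Then $m(t)=0$ and $\|m(s)\|\le\bar\varepsilon(s)$. Itô's isometry gives, for every naive agent $j$,

$$
\dot m_j=-c_jL_jm+\mathbf 1_{\{j=i\}}\,v^{-1/2}c_i^2\,g.\tag{12}
$$

Let $\mu_l=\sup\{\|m_j(s)\|:s\ge t,\ h_j\ge l\}$, so that $\mu_0\le\bar\varepsilon(t)$. The in-neighbors $j$ of $i$ have $h_j\ge h-1$. Since $m_i(\infty)=0$, integrating (12) gives

$$
\sqrt v\le Kr_i(t)\,\mu_{h-1}.\tag{13}
$$

If $r_i$ first vanished at a finite $T$, then $r_i(t)\le\sqrt{(T-t)v}$ would contradict (13) as $t\uparrow T$. So $r_i>0$ everywhere.

Now let $t$ be large and $l\ge1$. For $j\in\mathcal U$ with $h_j\ge l$, Lemma 1 and (12) give

$$
\sup\|m_j\|\le K\big(\bar\varepsilon(t)\mu_{l-1}+\sqrt v\big).
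$$

Every outside in-neighbor of $W=\{j\in\mathcal W:h_j\ge l\}$ is such an antagonized agent. Lemma 5 extends the bound to $W$, so $\mu_l\le K(\bar\varepsilon\mu_{l-1}+\sqrt v)$. Iteration gives $\mu_{h-1}\le K(\bar\varepsilon^h+\sqrt v)$.

Insert this into (13) and use $r_i\to0$. We obtain $v_i\le Kr_i^2\bar\varepsilon^{2h}$ for large $t$, with $K$ independent of the protocol. Lemma 3 finishes the proof. ∎

**Remark 2.** The exponent has a simple interpretation. If the error has size $\epsilon$, an antagonized agent has only $O(\epsilon)$ gain left, and it attenuates any correction passing through it by that factor. A deviation $\epsilon$ of the informed agent is therefore reduced to $\epsilon^h$ at the in-neighbors of the deepest antagonized agent. There it must offset averaged noise of size $t^{-1/2}$.

### 4.2. Time-varying topology

Call $j\to i$ *persistent* if, for some $a>0$, the set $\{t:|A_{ij}(t)|\succeq aI_d\}$ has infinite measure. Its sign may change, and the gaps in its activity may be unbounded.

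**Theorem 4.** Suppose every agent is reachable from $\mathcal I$ along persistent edges. Then there are individual gains, depending on the topology $L(\cdot)$, and a sampled state feedback that achieve both kinds of consensus.

*Proof:*

**A nominal system.** Choose a spanning forest of persistent edges rooted in $\mathcal I$, with parent map $\pi$. By compactness, for each $i$ there is a block row $\bar L_i$ such that

$$
\{t:\|L_i(t)-\bar L_i\|\le\delta\}
$$

has infinite measure for every $\delta>0$. For naive $i$, apply this argument within the times at which $|A_{i\pi(i)}|\succeq aI_d$. The block $\bar L_{i\pi(i)}$ is then invertible. The *nominal system* is the noise-free system with these rows, and (10) applies to it.

**A controllable sequence of pulses.** We use a maximal dimension argument familiar from switched systems [14]. Among finite sequences of pulses of size $1$, choose one whose subspace reachable from $0$ has maximal dimension. Every extension of this sequence has a reachable subspace $\mathcal X$ of the same dimension.

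Appending an informed agent $i$ changes $\mathcal X$ to $\mathcal X+\operatorname{Im}E_i$. Hence every such $\mathcal X$ contains $\operatorname{Im}E_i$.

Suppose that every such $\mathcal X$ contains $\operatorname{Im}E_{\pi(i)}$. Then $T_i\mathcal X$ contains both $\operatorname{Im}E_{\pi(i)}$ and its image under $T_i$. It therefore contains $(T_i-I)\operatorname{Im}E_{\pi(i)}=\operatorname{Im}E_i$. Since $T_i$ maps $\operatorname{Im}E_i$ onto itself, $\mathcal X$ contains this space too.

Induction along the forest gives $\mathcal X=\mathbb R^{Nd}$. The relevant minors are analytic in the pulse size. So the same sequence is controllable with size $2^{-n}$ for all large $n$.

**Protocol.** In stage $n$, run this sequence with size $2^{-n}$. An input linear in $\xi$ steers the nominal state from $\xi$ to $0$, with $\|\psi\|\le\Gamma_n\|\xi\|$ for some $\Gamma_n\ge1$. This constant does not depend on the shapes of the pulses.

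Put $\delta_n=2^{-n}/\Gamma_{n+1}$. During a pulse on $i$, set $c_i(t)=\delta_n^2$ when $\|L_i(t)-\bar L_i\|\le\delta_n$, and $c_i(t)=0$ otherwise. Each pulse has finite duration at least $1$, so the stages $J_n=[t_n,t_{n+1}]$ cover the time axis.

Since $\int\|C\|<\infty$, the nominal system with zero input has a bounded solution $x^*$ tending to $\Theta$. Put $e=x-x^*$, and on $J_n$ use the steering input for $\xi=e(t_n)$.

**Error estimate.** The difference $\zeta=e-\psi$ starts at zero and satisfies

$$
d\zeta=-C\bar L\zeta\,dt+C(\bar L-L)x\,dt+CG\,dw .
$$

Here $\|C(\bar L-L)\|\le\delta_n\|C\|$ and $\int_{J_n}\|C\|^2\le K\delta_n^2$. Put $s_n=\big\|\sup_{J_n}\|e\|\big\|_2$. The Gronwall and Doob inequalities give

$$
\big\|\sup\nolimits_{J_n}\|\zeta\|\big\|_2\le K\delta_n(1+s_n).
$$

Since $e=\zeta$ at the end of each stage,

$$
s_n\le K\Gamma_n\delta_{n-1}(1+s_{n-1})+K\delta_n(1+s_n)\le K2^{-n}(1+s_{n-1}+s_n).
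$$

Thus $s_n=O(2^{-n})$. As $\sum s_n^2<\infty$, we have $e\to0$ in mean square and almost surely. ∎

**Remark 3.** For a fixed topology with definite edges, reachability from $\mathcal I$ is therefore necessary and sufficient for mean square consensus. For necessity, start from $x(0)=0$. The unreachable agents then have mean zero at all times.

## 5. Numerical examples

The values below are computed from the theorems. No simulations are reported.

### 5.1. Fixed topology

The network $\mathcal G_1$ of [1] has positive definite edges $2\to1$, $2\to5\to6\to7$ and $3\to4$. It has a negative definite edge $6\to3$, and two negative semidefinite edges entering agent 2. The protocol of [1] informs agents 2 and 3. With $\mathcal I=\{2\}$, we have $\mathcal U=\{3\}$ and $h=1$, and Assumption 4(b) holds. Agent 2 alone therefore suffices, and the optimal rate is $1/t$.

Next, take an undirected path of three agents with arbitrary negative definite weights, and inform one end. Here $h=k=2$ and $k'=5$. The common gain $(1+t)^{-\gamma}$ permits consensus exactly for $1<\gamma<3/2$. The optimal rate is $t^{-1/2}$, attained at $\gamma=5/4$. With only a noisy reading of the informed agent, $\gamma=11/10$ gives $t^{-1/5}$.

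Finally, let an informed hub send a negative definite edge to each of $N-1$ leaves. Individual gains give the optimal rate $1/t$. For almost all weights, the optimal rate with a common gain is only $t^{-1/(N-1)}$.

### 5.2. Time-varying topology

The switching example of [1] informs up to five of its seven agents at a time. It spends infinite total time in $\mathcal G_1$, so Theorem 4 applies with agent 2 as the only informed agent.

## 6. Conclusions

On a fixed topology, gains with divergent integral require every agent that is out of equilibrium at the target to be informed. Integrable gains and a feedback signal remove this requirement under the stated reachability or controllability assumptions. The optimal rate is $t^{-1/k}$ for a common gain under Assumption 2, and $t^{-1/h}$ for individual gains under Assumptions 3 and 4. The exact exponent without Assumption 4 remains open, as do the optimal rates for unknown weights.
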